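# Depth Collapse in the Neural Inverse Transform Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

A sigmoid network with nonnegative weights can serve as a cumulative distribution function, which gives a density model with an exact partition function and an inverse transform sampler. With one hidden layer this model is a mixture of logistics, and further layers are added in the hope of greater expressive power. We determine when they provide it. The density of any such network with $N$ neurons, depth $L$ and hidden weights at most $B$ is within $\epsilon$ in $L^1$ of a mixture of $O(NL\log(NB/\epsilon)\log^3(1/\epsilon))$ logistics. For larger weights, $N^{H+O(1)}$ components suffice at constant accuracy, where $H$ is the smaller of the depth and the number of logarithms needed to reduce $B$ to $N$. Conversely, $N^{H^{\Omega(1)}}$ components can be necessary. Depth therefore gives a superpolynomial advantage exactly when the depth is unbounded and the weights may be towers of exponentials of unbounded height. For moderate weights we deduce that the model class can be learned agnostically from $\tilde O(NL/\epsilon^2)$ samples in nearly linear time.

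## 1. Introduction

A density model is most useful when it is flexible and can also be normalized and sampled exactly. The Neural Inverse Transform Sampler (NITS) of Li and Kluger (2022) obtains the last two properties by letting a network $F$ with positive weights represent a cumulative distribution function (cdf). On $[0,1]$ the density is

$$p(x)=\frac{F'(x)}{F(1)-F(0)}.$$

They call this a probabilistically normalized network (PNN), and use one for each conditional of an autoregressive model.

Flexibility is meant to come from depth. A PNN with one hidden layer is a truncated mixture of logistics, the output distribution already used in PixelCNN++ (Salimans et al., 2017). Li and Kluger view a deeper PNN as a deep mixture of logistics and suggest that this may explain its power. Their universality theorem cannot decide the matter, since its proof uses only one hidden layer. The question is quantitative: *how many logistic components is a deep PNN worth?*

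Existing results point both ways. With signed weights, depth is exponentially useful even in one dimension (Telgarsky, 2015). With positive weights and threshold units, depth adds nothing on a line, because each unit switches once (Mikulincer and Reichman, 2022). That argument fails for a sigmoid. Its tails are exponentials, later layers can magnify any stretch of a tail, and the magnification varies with $x$. One neuron can therefore be used many times. We show that this reuse is possible, but that each round of it costs an exponentiation of the weights.

**Our Contributions** We prove three main results.

1. *Depth collapses.* A PNN with $N$ neurons, depth $L$ and hidden weights at most $B$ is close to a mixture of about $NL\log B$ logistics. More generally, for each $h$, about $LN^h$ times the $h$-fold logarithm of $B$ suffices. The dependence on the accuracy is polylogarithmic (Theorem 1).
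2. *The threshold for a polynomial collapse is exact.* If both the depth and the tower height of the weights are unbounded, polynomially many components do not suffice (Theorem 2 and Corollary 1).
3. *Unrestricted weights give the power of general circuits.* Every distribution on $n$-bit numbers whose cdf has a small Boolean circuit is approximated by a small PNN (Theorem 3).

The collapse also yields a pointwise likelihood comparison for quantized autoregressive models (Corollary 2) and a nearly linear time learning algorithm (Corollary 3). All proofs are in Appendix A.

## 2. Probabilistically Normalized Networks as Mixtures of Paths

Throughout, $C$, $c$ and the constants in $O(\cdot)$ are absolute. We write $\exp_h$ for the $h$-fold exponential, and set $\ln_0B=B$ and $\ln_{h+1}B=\max(1,\ln\ln_hB)$.

### 2.1 Defining the Model

Let $\sigma(z)=1/(1+e^{-z})$. A PNN has neurons $1,\dots,N$ and an output node $o=N+1$, with

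$$z_j(x)=b_j+w_{j0}x+\sum_{1\le i<j}w_{ji}\,\sigma(z_i(x)),\qquad w_{ji}\ge0,\qquad F=z_o. \tag{1}$$

This includes the layered architecture of NITS and allows arbitrary skip connections. It also covers tanh networks, since $\tanh z=2\sigma(2z)-1$. Every $z_j$ is nondecreasing.

A *chain* is a sequence of nodes $(i_0,\dots,i_t)$, $t\ge0$, with $w_{i_{u+1}i_u}>0$ for all $u<t$. We call (1) an **$(N,L,B)$-PNN** if every chain contains at most $L$ neurons and $w_{ji}\le B$ for $1\le i<j\le N$. We assume $N\ge2$, $1\le L\le N$ and $1\le B\le\infty$.

Biases, input weights and output weights are unrestricted. We may therefore take the support to be $[0,1]$ and assume $F(1)-F(0)=1$. Feeding a conditioning context into the network only changes its biases, so conditional PNNs are covered for each value of the context.

A *mixture of $K$ logistics* is a convex combination of $K$ densities $s^{-1}\sigma'((x-\mu)/s)$. We extend $p$ by zero and measure distances in $L^1(\mathbb R)$.

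### 2.2 Sampling a Path

The *gain* of a chain $\alpha=(i_0,\dots,i_t)$ is

$$g_\alpha(x)=\prod_{u<t}w_{i_{u+1}i_u}\,\sigma'(z_{i_u}(x)).$$

By the chain rule, $p=\sum_\gamma w_{i_00}\,g_\gamma$, summed over the chains $\gamma=(i_0,\dots,o)$. The terms are nonnegative, so they form the joint density of a random pair $(X,\Gamma)$: a sample from $p$ and a path through the network. For a chain $\alpha$ from $j$ to $o$,

$$\Pr(X\in E,\ \Gamma\text{ ends with }\alpha)=\int_E z_j'\,g_\alpha\,dx. \tag{2}$$

### 2.3 Confining Neurons to Windows

A *window* is a pair $(k,J)$ of a node and a closed interval $J\subset[0,1]$. Its *length* is the increase of $z_k$ over $J$. A *system of type $(M,\lambda)$*, with $\lambda\ge1$, is a set of at most $M$ windows of length at most $\lambda$ that includes $(o,[0,1])$. It *covers* $k$ at $x$ if it contains a window $(k,J)$ with $x\in J$. Its *defect* is the probability that some node of $\Gamma$ is not covered at $X$.

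Given $\lambda$, put $\Theta=2L\lambda$. A chain $(i_0,\dots,i_t)$ is *stiff at $x$* if $g_{(i_u,\dots,i_t)}(x)>\Theta$ for every $u<t$. Because nothing cancels in (1), the neurons of a stiff chain can hardly move while its last node stays in a window.

**Lemma 1.** (Stiff chains keep their gain) *Let $(k,J)$ have length at most $\lambda$, and let $\beta$ be a chain ending at $k$ that is stiff at $x\in J$. Then $g_\beta(x')\ge g_\beta(x)/e$ for all $x'\in J$.*

We mark some nodes of $\Gamma$ as *anchors*, working backwards. The output is an anchor. The *next anchor* of a neuron is the first anchor strictly after it on $\Gamma$. The neuron is itself an anchor if its gain along $\Gamma$ to its next anchor, evaluated at $X$, is at most $\Theta$.

**Lemma 2.** (Trading length for number) *Let $\mathcal W$ be a system of type $(M,\lambda)$ and let $0<\delta\le1/2$. There is a system $\mathcal W'$ of type $(NM+1,\lambda')$, where*

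$$\lambda'=2\ln\frac{6\lambda M(N+1)^L(2L\lambda)^L}{\delta},$$

*such that the following holds with probability at least $1-\delta$. Every neuron of $\Gamma$ whose next anchor is covered by $\mathcal W$ at $X$ is covered by $\mathcal W'$ at $X$.*

Each application multiplies the number of windows by about $N$ and takes a logarithm of their length. The weights do not appear in the lemma.

## 3. The Expressive Power of Depth

### 3.1 A Deep Mixture of Logistics is a Shallow One

**Theorem 1.** (Depth collapse) *Let $p$ be the density of an $(N,L,B)$-PNN and let $0<\epsilon\le1/2$. Let $P$ be any of the numbers*

$$LN^h\big(\ln_hB+\ln(N/\epsilon)\big)\quad(1\le h\le L),\qquad\text{or}\qquad LN^L\ln(N/\epsilon).$$

*Then $p$ is within $L^1$ distance $\epsilon$ of*

*(a) a piecewise polynomial with $O(P)$ pieces of degree $O(\ln(1/\epsilon))$, and*

*(b) a mixture of $O(P\ln^3(1/\epsilon))$ logistics.*

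Take $h=1$. If the weights are polynomial in $N$, or lie in a fixed floating-point range, then $\tilde O(NL)$ components suffice, where $\tilde O$ hides powers of $\ln(NB/\epsilon)$. At fixed depth this is optimal up to logarithms, since $N$ separated narrow bumps need $\Omega(N)$ components. A fully connected PNN of fixed depth $L\ge2$ and width $n$ has $\Theta(n^2)$ parameters, while the mixture that replaces it has $\tilde O(n)$.

The collapse remains polynomial far beyond practical weights. For example, weights as large as $\exp_3(N)$ allow $O(N^5)$ components at constant accuracy, whatever the depth.

### 3.2 PNNs with Tower-Size Weights are Not Shallow

**Theorem 2.** (Depth separation) *There is an integer $C$ with the following property. For all integers $m\ge1$ and $R\ge Cm^4$, there is a layered, fully connected PNN with at most $CRm^{10}$ neurons, depth at most $Cm^5$ and positive weights at most $\exp_{Cm^5}(R)$, whose density is at $L^1$ distance at least $1/3$ from every mixture of at most $R^{m/2}/10$ unimodal densities.*

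Let $\mathcal K(N,L,B)$ be the least $K$ such that every $(N,L,B)$-PNN density is within $1/4$ of a mixture of $K$ logistics. Define the **effective depth**

$$H=\min\big(L,\ \inf\{h\ge1:\ln_hB\le N\}\big).$$

**Corollary 1.** (Exact threshold for a polynomial collapse) *For all sufficiently large $N$, and all $L$ and $B$,*

$$N^{\,c\min(H,\,N^{1/4})^{1/5}}\le\mathcal K(N,L,B)\le CN^{H+2}.$$

*Hence, along any sequence with $N\to\infty$, $\mathcal K$ is polynomially bounded if and only if $H$ is bounded. With unrestricted depth and weights, $\mathcal K\ge2^{N^{\Omega(1)}}$.*

The construction behind Theorem 2 is not limited to one hard density. Its circuit runs a digit-by-digit inverse transform search, and any efficiently computable cdf can direct that search.

**Theorem 3.** (PNNs simulate efficiently computable cdfs) *Let $\pi$ be a distribution on $\{1,\dots,2^n\}$ whose cdf is computed in binary by a Boolean circuit of size $s$, counting inputs and outputs. For $0<\epsilon\le1/2$ there is a PNN on $[0,2^n]$ with $\mathrm{poly}(s,\ln(1/\epsilon))$ neurons whose density satisfies*

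$$\sum_{x=1}^{2^n}\Big|\pi(x)-\int_{x-1}^xp\Big|\le\epsilon.$$

### 3.3 NITS is Matched in Likelihood by Logistic Mixtures

In quantized NITS, each of $d$ coordinates takes one of $V$ values. Its conditional law is given by the masses that a PNN assigns to $V$ equal bins. The accuracy in Theorem 1 is cheap enough to compare likelihoods at every data point, however unlikely.

**Corollary 2.** *Let $\nu$ be a quantized NITS model whose conditionals all come from $(N,L,B)$-PNNs, and let $0<\epsilon\le1/2$. There is a quantized autoregressive model $\tilde\nu$ whose conditionals come from PNNs with one hidden layer of $O(NL\ln(NBdV/\epsilon)\ln^3(dV/\epsilon))$ units, such that*

$$\ln\tilde\nu(x)\ge\ln\nu(x)-\epsilon\qquad\text{for every }x\in\{1,\dots,V\}^d.$$

This compares the two families of conditional distributions. It does not bound the size of the weight model that maps a context to the mixture parameters.

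### 3.4 PNN Densities are Learnable in Nearly Linear Time

**Corollary 3.** *Let $\nu$ be any density on $[0,1]$, and let $\mathrm{OPT}$ be its $L^1$ distance from the class of $(N,L,B)$-PNN densities. There is an algorithm that draws*

$$n=O\big(NL\ln(NB/\epsilon)\ln(1/\epsilon)/\epsilon^2\big)$$

*samples from $\nu$, runs in time $n\,\mathrm{polylog}(n)$, and with probability at least $9/10$ outputs a piecewise polynomial within $4\,\mathrm{OPT}+\epsilon$ of $\nu$. Any algorithm with this guarantee needs $\Omega(N/\epsilon^2)$ samples for small $\epsilon$.*

## 4. Related Work

Positive-weight networks have been used as cdfs, cumulative hazards and flow components by Huang et al. (2018), De Cao et al. (2019), Omi et al. (2019), Chilinski and Silva (2020) and Gilboa et al. (2021). The approximation results in this literature establish universality and do not compare sizes across depths. Theorem 1 applies whenever the monotone component has the form (1). It does not apply to architectures with inverse sigmoid layers, such as the stacked flows of Huang et al. Work closer to ours falls into two groups.

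**Limiting depth** Mikulincer and Reichman (2022) show that a monotone threshold network needs $n$ first-layer units to interpolate $n$ totally ordered points. Their observation that each unit switches once is the starting point for our windows. Theorem 2 shows that the corresponding size bound fails badly for sigmoids. Nakhleh and Nowak (2026) prove that depth barely enlarges certain norm balls of univariate ReLU networks. Their result concerns norms, whereas ours counts neurons and approximates the derivative.

Little is known about sigmoid networks with unbounded weights; see Li et al. (2026) for the Boolean setting. The general statistical tool is the VC bound $O(W^2N^2)$ of Karpinski and Macintyre (1997), for $W$ parameters. It supplies no efficient algorithm. Corollary 3 instead combines Theorem 1 with the algorithm of Acharya et al. (2017).

**Removing negative weights** In high dimension, positivity can cost exponentially many threshold units (Mikulincer and Reichman, 2022). Our construction represents a signed quantity by adding a monotone mask to it. This is in the spirit of Berkowitz's (1982) pseudo-complements, and of the decomposition of a maxout network into a difference of monotone ones (Hertrich and Loho, 2024). The difficulty here is to remove the mask again without subtracting, at a cost polynomial in the number of digits.

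We also borrow three standard devices. Barron and Klusowski (2018) treat the paths of a network as a probability distribution. Discretizing a mixing measure by matching moments follows Ghosal and van der Vaart (2001). Geometric refinement near a singularity goes back at least to Newman (1964).

## 5. Conclusion

At moderate weights, a deep PNN represents nothing that an ordinary mixture of $\tilde O(NL)$ logistics cannot approximate. A superpolynomial advantage exists, but only for weights that are towers of unbounded height. These results are asymptotic. They leave room for constant and logarithmic gains in small networks, and for benefits of depth in optimization or in modeling the context. We have not determined the exact exponent in Corollary 1, where our bounds are of order $H^{1/5}$ and $H$, or whether the factor $L$ in Theorem 1 is needed.

## A. Proofs

### A.1 Neurons are Confined to Windows

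We have $(\ln\sigma')'(z)=-\tanh(z/2)$, which has modulus at most $1$ on the strip $|\operatorname{Im}z|\le\pi/2$. Hence, for real $z$ and $t$,

$$e^{-|t|}\le\frac{\sigma'(z+t)}{\sigma'(z)}\le e^{|t|},\qquad |\sigma(z+t)-\sigma(z)|\ge\sigma'(z)(1-e^{-|t|})\ge\sigma'(z)\frac{|t|}{1+|t|}. \tag{3}$$

Let $\Pi=(N+1)^L$, which bounds the number of chains ending at $o$.

*Proof.* (Lemma 1) Write $\beta=(i_0,\dots,i_t)$, $\bar g_u=g_{(i_u,\dots,i_t)}(x)$ and $\Delta_u=|z_{i_u}(x')-z_{i_u}(x)|$. Then $\bar g_t=1$, $\Delta_t\le\lambda$ and $t\le L$. Between $x$ and $x'$ all the summands of (1) move in the same direction, so (3) gives

$$\Delta_{v+1}\ge\frac{\bar g_v}{\bar g_{v+1}}\cdot\frac{\Delta_v}{1+\Delta_v}.$$

Suppose $u<t$ and $\Delta_u>0$. Then $\Delta_v>0$ for all $v\ge u$, and

$$\frac1{\bar g_{v+1}\Delta_{v+1}}\le\frac1{\bar g_v\Delta_v}+\frac1{\bar g_v}\qquad(u\le v<t).$$

Summing gives $1/\lambda\le1/(\bar g_u\Delta_u)+L/\Theta$. Since $L/\Theta=1/(2\lambda)$, we get $\Delta_u\le2\lambda/\Theta=1/L$. By (3), each of the $t$ factors of $g_\beta$ changes by a factor of at most $e^{1/L}$. ∎

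*Proof.* (Lemma 2) Put $\rho=\delta/(6\lambda M\Pi\Theta^L)$. For a window $(k,J)\in\mathcal W$ and a neuron $j$, write $\sigma(z_j(J))=[a,b]$ and $v=b-a$, and let

$$J^j=\{x\in J:\ a+\rho v\le\sigma(z_j(x))\le b-\rho v\}.$$

The window $(j,J^j)$ has length

$$\ln\frac{b-\rho v}{a+\rho v}+\ln\frac{1-a-\rho v}{1-b+\rho v}\le\ln\frac{a+v}{a+\rho v}+\ln\frac{1-b+v}{1-b+\rho v}\le2\ln\frac1\rho=\lambda'.$$

Let $\mathcal W'$ consist of all these windows and $(o,[0,1])$.

The definition of anchors has two consequences. The gain from any anchor to $o$ is at most $\Theta^L$. Also, the part of $\Gamma$ from the successor of a neuron to that neuron's next anchor is stiff at $X$.

Fix a chain $\alpha$ from a neuron $j$ to $o$, and a window $(k,J)\in\mathcal W$ with $k$ after $j$ on $\alpha$. Let $i$ be the successor of $j$. Let $\beta$ be the part of $\alpha$ from $i$ to $k$, and $\kappa$ the part from $k$ to $o$. Let $E$ be the set of $x\in J\setminus J^j$ at which $\beta$ is stiff and $g_\kappa(x)\le\Theta^L$. If the conclusion of the lemma fails, then for one of these at most $M\Pi$ choices, $\Gamma$ ends with $\alpha$ and $X\in E$.

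If $v=0$ then $E$ is empty, so assume $v>0$. For $x\in E$ and every $x'\in J$, Lemma 1 gives

$$z_k'(x')\ge w_{ij}\,g_\beta(x')\,(\sigma\circ z_j)'(x')\ge e^{-1}w_{ij}\,g_\beta(x)\,(\sigma\circ z_j)'(x').$$

Integrating over $x'\in J$ yields $w_{ij}g_\beta(x)\le e\lambda/v$. By (2), the probability of this choice is

$$\int_E(\sigma\circ z_j)'\,w_{ij}\,g_\beta\,g_\kappa\,dx\le2\rho v\cdot\frac{e\lambda}v\cdot\Theta^L\le\frac\delta{M\Pi}.$$

A union bound completes the proof. ∎

### A.2 A Deep Mixture of Logistics is a Shallow One

Call a real polynomial $q(t)=1+\sum_{i=1}^nc_it^i$ *flat* if $|c_i|\le4^{-i}/10$ for all $i$. We first pass from windows to flat polynomials, and then from flat polynomials to logistics.

**Lemma 3.** *Suppose a PNN has a system of type $(M,\lambda)$ with defect $\delta'$, and let $n\ge1$. There are a partition of $[0,1]$ into $O(M\lambda)$ intervals and a function $f$ with $\|p-f\|_1\le2\delta'+O(4^{-n})$, with the following property. On each interval, rescaled to $[-1,1]$, $f$ is a nonnegative multiple of a flat polynomial of degree at most $n$.*

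*Proof.* Let $\eta=1/50$. Cut $[0,1]$ at all window endpoints. The function that sends $x$ to the sum, over windows $(j,J)$, of the increase of $z_j$ on $J\cap[0,x]$ is continuous and nondecreasing, with total increase at most $M\lambda$. Cut further so that it increases by at most $\eta$ on each interval. This gives $O(M\lambda)$ intervals.

Fix one of them, $I$, with midpoint $x_0$. Let $S$ be the set of neurons covered in its interior, and $a_j$ the increase of $z_j$ on $I$. Then $\sum_{j\in S}a_j\le\eta$.

Freeze the output of every neuron outside $S$ at its value at $x_0$. Let $y_j$, for $j\in S\cup\{o\}$, be the pre-activations of the resulting network. By induction, $y_j(x)$ lies between $z_j(x_0)$ and $z_j(x)$.

*Freezing costs little.* Put $\phi_j=\sum_{i\notin S}w_{ji}(\sigma\circ z_i)'$. Let $\delta_I$ be the probability that $X\in I$ and $\Gamma$ has a neuron outside $S$, so that $\sum_I\delta_I=\delta'$. Classifying paths by their last neuron outside $S$ gives

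$$\delta_I=\sum_{j,\alpha}\int_I\phi_j\,g_\alpha\,dx,$$

where $\alpha$ ranges over the chains from $j$ to $o$ inside $S\cup\{o\}$.

Let $\epsilon_j=\int_I|z_j'-y_j'|$, so that $|z_j-y_j|\le\epsilon_j$ on $I$. Let $s_i=\sigma'(z_i(x_0))$. For $i\in S$, (3) and $|\sigma''|\le\sigma'$ give

$$|\sigma'(z_i)z_i'-\sigma'(y_i)y_i'|\le s_ie^{a_i}\big(|z_i'-y_i'|+\epsilon_iz_i'\big).$$

The integral of the right side over $I$ is at most $s_ie^{2a_i}\epsilon_i$. Therefore

$$\epsilon_j\le\int_I\phi_j+\sum_{i\in S}w_{ji}\,s_i\,e^{2a_i}\epsilon_i.$$

Unrolling this recursion and using (3) once more,

$$\epsilon_o\le e^{2\eta}\sum_{j,\alpha}g_\alpha(x_0)\int_I\phi_j\le e^{3\eta}\delta_I\le2\delta_I.$$

*The frozen network is analytic.* Let $j\in S$. The derivative $y_j'(x_0)$ is a sum of nonnegative terms, one for each chain in $S$ ending at $j$. Throughout $I$, the same chain contributes at least $e^{-\eta}$ times as much to $z_j'$. Hence $|I|\,y_j'(x_0)\le e^\eta a_j$.

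We claim that on the complex disc $|\zeta-x_0|\le2|I|$, each $y_j$ with $j\in S$ is analytic and satisfies $|y_j(\zeta)-y_j(x_0)|\le4a_j$. Assume this for the neurons of $S$ before $j$. Then $y_j$ is analytic on the disc. By the bound on $(\ln\sigma')'$, each term of $y_j'(\zeta)$ equals its value at $x_0$ times some $e^\omega$ with $|\omega|\le4\eta$. Thus

$$|y_j'(\zeta)-y_j'(x_0)|\le(e^{4\eta}-1)\,y_j'(x_0)\le y_j'(x_0)/10. \tag{4}$$

It follows that $|y_j(\zeta)-y_j(x_0)|\le2|I|e^{4\eta}y_j'(x_0)\le4a_j$, which proves the claim.

The derivation of (4) also applies to $j=o$. When $I$ is rescaled to $[-1,1]$ the disc has radius $4$. By Cauchy's estimates, the degree $n$ Taylor polynomial of $y_o'$ is $y_o'(x_0)$ times a flat polynomial. We take this polynomial as $f$ on $I$. The truncation error is $O(4^{-n})\,y_o'$ pointwise on $I$, and $\sum_I\int_Iy_o'\le1+2\delta'\le3$. ∎

**Lemma 4.** *If $q$ is flat of degree at most $n$, then $q\mathbf 1_{[-1,1]}$ is within $O(2^{-n})$ in $L^1(\mathbb R)$ of a nonnegative combination of $O(n^3)$ logistic densities.*

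*Proof.* We have $|q(\zeta)-1|\le1/10$ for $|\zeta|\le2$, and $|q(\zeta)|\le2\max(1,|\zeta|/2)^n$ everywhere. Hence

$$|q(x+iy)|\le2e^{n\,\mathrm{dist}(x,[-1,1])}\qquad(|y|\le1). \tag{5}$$

*A smooth partition.* For $|k|\le n$ let

$$d_k=2^{-|k|},\qquad t_k=\mathrm{sgn}(k)(1-d_k),\qquad\chi_k(x)=\sigma\big(4n(x-t_k)/d_k\big).$$

For $-n\le k<n$ let

$$\Delta_k=t_{k+1}-t_k,\qquad u_k(x)=\mathrm{dist}(x,[t_k,t_{k+1}])/\Delta_k,\qquad\varphi_k=\chi_k(1-\chi_{k+1}).$$

Both $d_k$ and $d_{k+1}$ lie in $\{\Delta_k,2\Delta_k\}$. Since $\sigma(z)\le e^z$,

$$\varphi_k\le e^{-2nu_k},\qquad\chi_{k+1}(1-\chi_k)\le e^{-n-2nu_k}.$$

Moreover,

$$\sum_k\varphi_k=\chi_{-n}-\chi_n+\sum_k\chi_{k+1}(1-\chi_k),$$

and $\chi_{\pm n}$ differs from the unit step at $t_{\pm n}$ by at most $\exp(-4n2^n|x-t_{\pm n}|)$. Integrating these bounds against (5) gives

$$\Big\|\sum_kq\varphi_k-q\mathbf 1_{[-1,1]}\Big\|_1=O(2^{-n}).$$

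*Deconvolution.* Fix $k$, and put $g=q\varphi_k$ and $s=\Delta_k/(40n)$. On the strip $|y|\le\pi s$, the arguments of the two sigmoids in $\varphi_k(x+iy)$ have imaginary parts of modulus at most $\pi/10$. For such an argument $z$, we have $|\arg\sigma(z)|\le\pi/10$ and $|\sigma(z)|\le2\sigma(\operatorname{Re}z)$. So $g$ is analytic on the strip, $|g(x+iy)|\le8e^{-nu_k(x)}$, and $\operatorname{Re}g(x+iy)\ge0$ when $|x|\le1$. Define the real function

$$\mu(x)=\frac1{2\pi s}\int_{-\pi s}^{\pi s}g(x+iy)\,dy.$$

Shifting contours gives $\hat\mu(\xi)=\hat g(\xi)\sinh(\pi s\xi)/(\pi s\xi)$. The centered logistic density $\ell_s$ of scale $s$ has Fourier transform $\pi s\xi/\sinh(\pi s\xi)$. Hence $g=\mu*\ell_s$.

The interval $\{u_k\le1\}$ lies in $[-1,1]$. On it, $\mu$ is nonnegative and has mass $O(\Delta_k)$. Outside it, $\int|\mu|=O(\Delta_ke^{-n})$, and we discard that part.

*Discretization.* Cut $\{u_k\le1\}$ into $120n$ intervals of length $s$. On each, Carathéodory's theorem gives a nonnegative measure with at most $n$ atoms that has the same moments of orders $0,\dots,n-1$ as $\mu\,dx$.

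Cauchy's estimate on circles of radius $2s$ gives $\|\ell_s^{(n)}\|_1\le C\,n!\,(2s)^{-n}$. By Taylor's theorem in the location parameter, replacing $\mu$ by the atoms changes the convolution by $O(2^{-n}\Delta_k)$ in $L^1$. Summing over the $2n$ values of $k$ proves the lemma. ∎

*Proof.* (Theorem 1) Let $\delta=\epsilon/(16N)$ and $\ell=\ln(N/\delta)$. Let $\mathcal W_0=\{(o,[0,1])\}$, which has type $(1,1)$. A prime denotes the operation of Lemma 2.

*The first system.* Suppose $B<\infty$, and put $\Lambda=\ln(4L\Pi B^L/\delta)$. Let $\mathcal W_1$ consist of $\mathcal W_0'$ and the nonempty windows $(j,\{x:|z_j(x)|\le\Lambda\})$, for neurons $j$. We show that its defect is at most $2\delta$, using anchors with $\Theta=2L$.

By Lemma 2, with probability at least $1-\delta$, every neuron of $\Gamma$ whose next anchor is $o$ is covered. Any other neuron $j$ of $\Gamma$ is followed by a neuron that is an anchor. The last such anchor has gain at most $2L$ to $o$. The part $\alpha$ of $\Gamma$ from $j$ to $o$ therefore satisfies

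$$g_\alpha(X)\le2LB^L\sigma'(z_j(X)).$$

By (2), the probability that some such $j$ has $|z_j(X)|>\Lambda$ is at most

$$\Pi\cdot2LB^L\int_{|z|>\Lambda}\sigma'(z)\,dz\le4L\Pi B^Le^{-\Lambda}=\delta.$$

*Iteration.* Let $\mathcal W_{h+1}=\mathcal W_h'$. By Lemma 2, $\mathcal W_h$ has defect at most $(h+1)\delta$. It has type $(M_h,\lambda_h)$ with $M_h\le2N^h+N^{h-1}+\dots+1\le3N^h$. For $h<L$,

$$\lambda_1\le C_1L(\ell+\ln_1B),\qquad\lambda_{h+1}\le C_1L(\ell+\ln\lambda_h).$$

Choose $C_2\ge1$ with $C_2\ge C_1(3+\ln(2C_2))$. If $\lambda_h\le C_2L(\ell+\ln_hB)$, then $\ln\lambda_h\le\ln(2C_2)+2\ell+\ln_{h+1}B$, so the same bound holds for $h+1$. By induction,

$$M_h\lambda_h=O\big(LN^h(\ell+\ln_hB)\big)\qquad(1\le h\le L).$$

*Unrestricted weights.* Let $\mathcal V_0=\mathcal W_0$ and $\mathcal V_{h+1}=\mathcal V_h'$. The next anchor of each of the last $h+1$ neurons of $\Gamma$ is either $o$ or one of the last $h$ neurons. By induction, $\mathcal V_h$ covers the last $h$ neurons with probability at least $1-h\delta$. Thus $\mathcal V_L$ has defect at most $L\delta$. The computation above with $B=1$ shows that its type satisfies $M\lambda=O(LN^L\ell)$.

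*Conclusion.* In every case we have a system with $M\lambda=O(P)$ and defect at most $(L+1)\delta\le\epsilon/8$. Lemma 3 with $n=O(\ln(1/\epsilon))$ gives (a). Applying Lemma 4 on each piece, where its error is $O(2^{-n})$ times the mass of the piece, gives a nonnegative combination of $O(Pn^3)$ logistic densities within $\epsilon/2$ of $p$. Normalizing it at most doubles the error, which gives (b). ∎

### A.3 PNNs with Tower-Size Weights are Not Shallow

We work with the two tails of the sigmoid and convert to sigmoids at the end. An *exponential circuit* has gates $e^z$ and $-e^{-z}$, where $z$ is an affine function of the inputs and earlier gates. Its output is another such affine function. Size and depth count gates.

The circuit is *positive* if all weights are nonnegative, with biases of any sign. A positive circuit is nondecreasing in every input. For $Q\ge2$, the circuit is *$Q$-bounded* if its number of nodes, its weights and its biases are at most $Q$ in absolute value. We use the following stability bound.

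**(S)** Evaluate a $Q$-bounded circuit of depth at most $d$, where $d\ge1$, on inputs in $[-Q,Q]$. Perturb each input and gate output by at most $\tau\le1$. Then all values are at most $\exp_{O(d)}(Q)$ in absolute value, and the output changes by at most $\tau\exp_{O(d)}(Q)$.

Indeed, suppose the values up to some depth are bounded by $V\ge Q$. At the next depth, pre-activations are bounded by $2V^3$, values are bounded by $1+e^{2V^3}$, and the error bound grows by a factor of at most $1+Q^2e^{2V^3}$.

**Lemma 5.** (Masking) *Let $\mathcal C(u,r)$ be a $Q$-bounded exponential circuit of size $s$ and depth $d\ge1$, in which every weight on a directed path from $u$ is nonnegative. There are positive, $\exp_{O(d)}(Q)$-bounded circuits $\mathcal C^+(u,r)$ and $T(r)$ such that*

$$|\mathcal C^+(u,r)-\mathcal C(u,r)-T(r)|\le1/Q\qquad(|u|,|r|\le Q).$$

*The circuit $\mathcal C^+$ has size $O(s)$ and depth at most $2d$. The mask $T$ has size at most $2d$ and depth at most $d$.*

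The last bound matters because the lemma will be applied repeatedly to circuits that contain the previous mask.

*Proof.* Give each node that is not reachable from $u$ a twin computing its negative. The twin of $r$ is a new input $-r$. The twin of $e^z$ is $-e^{-(-z)}$, and the twin of $-e^{-z}$ is $e^{(-z)}$. Rerouting negative weights to twins turns $\mathcal C$ into a positive circuit in $(u,r,-r)$, of size at most $2s$ and the same depth.

For each node $v$ of this circuit we build a positive circuit $\hat v(u,r)$ and a positive mask $m_v(r)$, so that $\tilde v=\hat v-m_v$ approximates $v$. For the inputs $u$, $r$, $-r$ take $(\hat v,m_v)=(u,0)$, $(r,0)$, $(0,r)$.

For $t=1,\dots,d$, let $v_1,v_2,\dots$ be the nodes of depth less than $t$, and put $S_t=Q\sum_im_{v_i}$. For a gate $v$ of depth $t$ with pre-activation $z=b+\sum_iw_iv_i$, form the positive combination

$$Y=b+\sum_iw_i\hat v_i+\sum_i(Q-w_i)m_{v_i}=\tilde z+S_t,\qquad\text{where }\tilde z=b+\sum_iw_i\tilde v_i.$$

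With a large constant $M_t$, define

$$\begin{aligned}
\hat v&=-M_t\exp(-S_t-e^Y/M_t),& m_v&=-M_te^{-S_t}&&\text{if }v=e^z,\\
\hat v&=M_t\exp(S_t-e^{-Y}/M_t),& m_v&=M_te^{S_t}&&\text{if }v=-e^{-z}.
\end{aligned}$$

Each $\hat v$ uses two new gates and nonnegative weights. Since $|1-e^{-y}-y|\le y^2/2$ for $y\ge0$, the value $\tilde v$ differs from $e^{\tilde z}$, respectively $-e^{-\tilde z}$, by at most $e^{2|Y|+|S_t|}/M_t$.

The values $\tilde v$ are thus a perturbed evaluation of the circuit. By (S), it suffices to make each perturbation smaller than $1/\exp_{O(d)}(Q)$, and then $|\tilde z|\le\exp_{O(d)}(Q)$. Choose $M_1,\dots,M_d$ in this order, noting that $S_t$ depends only on the earlier choices. Each choice adds $O(1)$ exponentiations to a common bound on the $M_t$ and $|S_t|$. All of them are therefore at most $\exp_{O(d)}(Q)$.

If the output is $b+\sum_iw_iv_i$, take $\mathcal C^+=b+\sum_iw_i\hat v_i$ and $T=\sum_iw_im_{v_i}$. The only gates of $T$ are $e^{S_t}$ and $-e^{-S_t}$ for $t\le d$, and these have depth at most $t$. ∎

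Let $G(y)=\exp(-e^{-y})$, a positive circuit with two gates. It satisfies

$$0<G<1,\qquad0<G'\le1/e,\qquad1-G(y)\le e^{-y},\qquad G(-y)\le e^{-y}. \tag{6}$$

Fix integers $R\ge2$ and $m\ge1$ and a real $a\in[1,R]$. Let $\psi(y)=G(a(y-\frac12))$, so that $\psi/R$ is $(1/e)$-Lipschitz. Define the *address* of a word over $\{0,\dots,R-1\}$ by

$$A(\varnothing)=0,\qquad A(c_1c_2\dots c_k)=\frac{c_1+\psi(A(c_2\dots c_k))}R\in(0,1).$$

On words of equal length, $A$ is strictly increasing in lexicographic order. Distinct words of equal length at most $m$ have addresses that differ by at least

$$g=\frac{\psi(0)}R\Big(\min_{[0,1]}\frac{\psi'}R\Big)^m\ge\frac1{\exp_{O(1)}(R+m)}.$$

**Lemma 6.** (Staircases) *Let $\theta$ be a nondecreasing integer-valued function on words of length $m$, with $\theta(0\dots0)=0$. Suppose $\theta$ is computed from the digits by a threshold circuit of size $s\ge0$ and depth $d\ge0$, with integer coefficients and an affine output. For integers $0\le x\le x_{\max}$, let $c(x)$ be the last word with $\theta(c(x))\le x$. Let $Q_0$ bound $R$, $m$, $s$, $x_{\max}$ and the absolute values of the coefficients, and put $D=m^3+d$.*

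*Then there is a network $F$ of the form (1) with $|F(x)-A(c(x))|\le1/Q_0$ at all these integers. It has $O(Rm(s+mD))$ neurons, depth $O(m^2D)$ and weights at most $\exp_{O(m^2D)}(Q_0)$.*

*Proof.* Write $c(x)=c_1\dots c_m$ and $r_k=A(c_1\dots c_k)$. We compute $r_1,\dots,r_m$ in turn.

*Step 1: reading an address with signed weights.* The digits of $r_k$ can be recovered one at a time. The digit $c_j$ is the number of $c\in\{1,\dots,R-1\}$ such that

$$r_k-A(c_1\dots c_{j-1}\,c\,0\dots0)+g/2>0,$$

where the word has length $k$. The left side always has absolute value at least $g/2$. Replace each comparison by $G(\Lambda\,\cdot)$, with $\Lambda$ large.

As a function of real digits, $A$ is $1$-Lipschitz in the maximum norm. So if the earlier digits have errors at most $\tau'\le g/4$, the margins remain at least $g/4$. By (6), the new digit then has error at most $Re^{-\Lambda g/4}$, which we make at most $\tau'$.

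Thus, for any $Q\ge Q_0$, an $\exp_{O(1)}(Q)$-bounded exponential circuit of size $O(Rm^2)$ and depth $O(m^2)$ computes from $r_k$, to accuracy $1/Q$, the digits $c_1,\dots,c_k$ and all the addresses $A(c_1\dots c_kc)$. The threshold gates for $\theta$ are handled in the same way, with margin $1/2$.

*Step 2: computing $r_i$ from $x,r_0,\dots,r_{i-1}$ with positive weights.* Fix $i$ and $Q\ge Q_0$, and put $\tau=1/(3mQ)$ and $v_k=A(c_{k+1}\dots c_i)$. For $k=i-1,\dots,0$ we construct a positive circuit $P_k$ in these inputs and a mask $T_k$ such that

$$|P_k-v_k-T_k(r_k)|\le3(i-k)\tau. \tag{7}$$

The mask $T_k$ will have depth at most $d_k$ and size at most $2d_k$. As $k$ decreases, the mask depends on fewer digits, until it becomes a constant.

To start, note that $v_{i-1}=(c_i+\psi(0))/R$ and

$$c_i=\sum_{c=1}^{R-1}\mathbf 1\big[x-\theta(c_1\dots c_{i-1}\,c\,0\dots0)+\tfrac12>0\big].$$

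By Step 1, $v_{i-1}$ is computed within $\tau$ from $(x,r_{i-1})$ by a circuit of size $O(R(m^2+s))$ and depth $d_{i-1}=O(m^2+d)$. All weights on paths from $x$ are nonnegative. Lemma 5 gives $P_{i-1}$ and $T_{i-1}$.

Now suppose (7) holds for some $k\ge1$. Let $\Lambda=(3+\ln(1/\tau))/g$, and set

$$T^*(r)=T_k(r)+\Lambda r,\qquad u=P_k+\Lambda r_k,\qquad\rho_c=A(c_1\dots c_{k-1}c).$$

Then $u=v_k+\xi+T^*(r_k)$ with $|\xi|\le3(i-k)\tau\le1$. Since $T_k$ is nondecreasing and $\rho_{c_k}=r_k$,

$$u-T^*(\rho_c)\ \begin{cases}\ge\Lambda g-1&\text{if }c<c_k,\\=v_k+\xi&\text{if }c=c_k,\\\le2-\Lambda g&\text{if }c>c_k.\end{cases}$$

By (6) and $v_{k-1}=(c_k+\psi(v_k))/R$, it follows that

$$\Big|\frac1R\sum_{c=0}^{R-1}\psi\big(u-T^*(\rho_c)\big)-v_{k-1}\Big|\le|\xi|+\tau. \tag{8}$$

Regard $u$ as an input. Let $\mathcal C(u,r_{k-1})$ compute the $\rho_c$ by Step 1, apply $R$ copies of $T^*$, and form the average in (8). By (S), we can make Step 1 accurate enough that $\mathcal C$ errs by at most $\tau$. This circuit has size $O(R(m^2+d_k))$ and depth at most

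$$d_{k-1}=d_k+O(m^2).$$

All weights on paths from $u$ are nonnegative. Apply Lemma 5, with a bound that also exceeds $1/\tau$ and $|u|$. Let $T_{k-1}$ be the resulting mask and $P_{k-1}=\mathcal C^+(P_k+\Lambda r_k,r_{k-1})$. This proves (7) for $k-1$.

Since $r_0=0$ and $v_0=r_i$, the positive circuit $P_0-T_0(0)$ computes $r_i$ within $1/Q$.

Every $d_k$ is $O(D)$, and $P_k$ is used only once in $P_{k-1}$. Each step from $k$ to $k-1$ therefore adds $O(RD)$ gates and $O(D)$ depth. By (S) for $T^*$ and Lemma 5, it adds $O(D)$ exponentiations to the bound on the parameters. The whole circuit has size $O(R(s+mD))$ and depth $O(mD)$, and is $\exp_{O(mD)}(Q)$-bounded.

*Step 3: conversion to sigmoids.* With a new large $\Lambda$, replace $e^z$ by $e^\Lambda\sigma(z-\Lambda)$, and $-e^{-z}$ by $e^\Lambda(\sigma(z+\Lambda)-1)$. Each replacement errs by at most $e^{2|z|-\Lambda}$ and keeps the weights nonnegative. By (S), we obtain a positive sigmoid network $F_i(x,r_1,\dots,r_{i-1})$ that computes $r_i$ within $2/Q$. Its weights are at most $\exp_{O(mD)}(Q)$. As $\sigma$ is Lipschitz, $F_i$ has a global Lipschitz bound $\mathrm{Lip}_i\ge1$, in the maximum norm, of the same form.

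*Step 4: assembly.* Choose $F_m,F_{m-1},\dots,F_1$ in this order, making the error of $F_i$ at most $\big(mQ_0\prod_{j>i}\mathrm{Lip}_j\big)^{-1}$. Each choice adds $O(mD)$ exponentiations. Feed the outputs of $F_1,\dots,F_{i-1}$ into $F_i$. The final output is within $1/Q_0$ of $r_m=A(c(x))$, and the size, depth and weights are as claimed. ∎

*Proof.* (Theorem 2) Take $a=\sqrt R$, and identify words with the integers $v=0,\dots,R^m-1$ that they represent in base $R$. Apply Lemma 6 with

$$\theta(v)=2v,\qquad s=d=0,\qquad x_{\max}=2(R^m-1),\qquad Q_0=2000R^m.$$

The network has $O(Rm^5)$ neurons, depth $O(m^5)$ and weights at most $\exp_{O(m^5)}(R)$.

To make it layered, carry $x$ and all neuron outputs forward using $(4/\eta)(\sigma(\eta y)-\frac12)=y+O(\eta^2|y|^3)$ with small $\eta$. This multiplies the size by $O(m^5)$ and adds $O(1)$ exponentiations to the weights. Then replace zero weights between consecutive layers by sufficiently small positive ones. We can do both while keeping

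$$|F(x)-A(\lfloor x/2\rfloor)|\le R^{-m}/1000\qquad(x=0,1,\dots,x_{\max}). \tag{9}$$

Let $p$ be the density of this PNN on $[0,x_{\max}]$. Rescaling the support does not affect the claim.

*The steps are small.* Let $\pi_v=A(v)-A(v-1)$. Taking $C$ large, we have $\sum_v\pi_v\ge1-2/R\ge0.99$. If $v-1$ and $v$ differ only in their last digit, then $\pi_v\le(a/R)^m=R^{-m/2}$.

Otherwise they first differ at a position $k<m$. After it, one word has only the digit $R-1$ and the other only $0$. These two tails have addresses at least $3/4$ and at most $1/4$. So (6) gives $\pi_v\le(a/R)^{k-1}\cdot2e^{-a/4}/R$. There are at most $R^k$ such $v$ for each $k$. All these steps together therefore have mass at most $2ma^me^{-a/4}$. This is at most $0.01$, because $m\le\sqrt a$ and $a$ is large.

*Mixtures cannot follow them.* Let $U_v=(2v-1,2v]$ and $V_v=(2v-2,2v-1]$. A unimodal density with a mode outside $(2v-2,2v+1)$ gives $U_v$ no more mass than $V_v\cup V_{v+1}$. Let $q$ be a mixture of at most $R^{m/2}/10$ unimodal densities. Then

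$$q(U_v)\le q(V_v)+q(V_{v+1})$$

for all but at most $R^{m/2}/5$ of the indices $1\le v<R^m$. Let $U$ be the union of the $U_v$ over the remaining indices, and $V$ the union of all the $V_v$. Then $q(U)\le2q(V)$.

The excluded steps have total mass at most $0.21$. By (9), $p(U)\ge0.76$ and $p(V)\le0.005$. Hence

$$0.75\le\int(\mathbf 1_U-2\cdot\mathbf 1_V)(p-q)\le2\|p-q\|_1.\qquad∎$$

*Proof.* (Corollary 1) For the upper bound, apply Theorem 1 with $h=H$ if $\ln_HB\le N$. Otherwise $H=L$, and we use the last value of $P$. In both cases $P=O(N^{H+2})$.

For the lower bound, first consider an equally weighted mixture of $N$ narrow logistics centered in $U_1,\dots,U_N$. The last part of the preceding proof shows that $\mathcal K\ge N/10$.

Now let $C\ge2$ be the constant of Theorem 2, and set

$$H_0=\min(H,\lfloor N^{1/4}\rfloor),\qquad m=\big\lfloor((H_0-1)/C)^{1/5}\big\rfloor.$$

If $m=0$, then $H_0\le C$ and the bound $N/10$ suffices. Otherwise let $R=\lfloor N/(Cm^{10})\rfloor$, so that $Cm^4\le\sqrt N\le R\le N$. We have $Cm^5\le H_0-1<L$, and the definition of $H$ gives

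$$B>\exp_{H_0-1}(N)\ge\exp_{Cm^5}(R).$$

The network of Theorem 2, padded with unused neurons, is therefore an $(N,L,B)$-PNN. Hence $\mathcal K\ge N^{m/4}/10$. ∎

*Proof.* (Theorem 3) Let $\Phi$ be the cdf and $\tau=c\epsilon2^{-n}$, with $c$ small. Take $a=R=m=\lceil2\ln(3/\tau)\rceil$.

Let $\delta_k$ be the largest distance from a point of $[0,1]$ to the set of addresses of words of length $k$. By (6), every point of $[0,1]$ is within $e^{-a/2}$ of $\psi([0,1])$. Hence $\delta_k\le e^{-a/2}+\delta_{k-1}/e$, and so $\delta_m\le e^{-m}+2e^{-a/2}\le\tau$. Consecutive addresses thus differ by at most $2\tau$, and the first and last are within $\tau$ of $0$ and $1$.

Identify words with integers $v$ as before. Let $\tilde A(v)$ be a dyadic approximation of $A(v)+\tau vR^{-m}$ with error at most $\tau R^{-m}/3$. It can be computed in time $\mathrm{poly}(m)$, is increasing in $v$, and is within $2\tau$ of $A(v)$.

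Set $\theta(0)=0$. For $v>0$, let $\theta(v)$ be the least $x\in\{0,\dots,2^n\}$ with $\Phi(x)\ge\tilde A(v)$, or $2^n+1$ if there is none. Then $\theta$ is nondecreasing, and bisection computes it with a circuit of size $\mathrm{poly}(s,m)$.

For $v=c(x)$, we have $\tilde A(v)\le\Phi(x)$ unless $v$ is the first word, and $\Phi(x)<\tilde A(v+1)$ unless it is the last. Hence $|A(c(x))-\Phi(x)|\le4\tau$. Lemma 6 with $Q_0\ge1/\tau$ gives a network with $\mathrm{poly}(s,m)$ neurons and $|F-\Phi|\le5\tau$ on $\{0,\dots,2^n\}$. After normalization, the errors of the bin masses sum to $O(2^n\tau)\le\epsilon$. ∎

### A.4 Likelihood and Learning

*Proof.* (Corollary 2) Let $\kappa=\epsilon/d$, and let $p$ be one of the conditional densities. By Theorem 1 with $h=1$, there is a mixture $q$ of the stated size with $\|p-q\|_1\le\kappa/(6V)$.

Since $\sigma'\ge1/6$ on $[0,1]$, the function $q+\kappa\sigma'$ gives every bin at least as much mass as $p$ does. Its total mass is at most $1+\kappa$. Restricted to $[0,1]$ and normalized, it is the density of a PNN with one hidden layer, whose bin masses are at least $e^{-\kappa}$ times those of $p$. Multiplying over the $d$ coordinates gives the claim. ∎

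*Proof.* (Corollary 3) We use the main theorem of Acharya et al. (2017). Given $t$, $k$ and $\epsilon'$, their algorithm draws $n=O(t(k+1)/\epsilon'^2)$ samples from an arbitrary density $\nu$ on an interval and runs in time $n\,\mathrm{poly}(k+1,\ln n)$. With probability at least $9/10$ it returns a piecewise polynomial within $4\,\mathrm{OPT}_{t,k}+\epsilon'$ of $\nu$. Here $\mathrm{OPT}_{t,k}$ is the $L^1$ distance from $\nu$ to the piecewise polynomials with $t$ pieces of degree $k$.

By Theorem 1(a), $\mathrm{OPT}_{t,k}\le\mathrm{OPT}+\epsilon/5$ for some $t=O(NL\ln(NB/\epsilon))$ and $k=O(\ln(1/\epsilon))$. Taking $\epsilon'=\epsilon/5$ gives the upper bound.

For the lower bound, mixtures of $N$ sufficiently narrow logistics with fixed distinct centers encode every distribution on $N$ points. Learning such a distribution to $L^1$ error $\epsilon$ requires $\Omega(N/\epsilon^2)$ samples, by the classical minimax bound for multinomials. ∎
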